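\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newcommand\ve{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\X{\mathcal{X}}
\newcommand\sB{\mathsf{B}}
\newcommand\sC{\mathsf{C}}
\newcommand\sS{\mathsf{s}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator*\osc{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\begin{document}

\title[Convergent expansions with several stocks]{Convergent small-cost expansions for portfolio choice with several weakly coupled stocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
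An investor with constant relative risk aversion trades a bond and $d$ Black-Scholes stocks whose logarithmic bid-ask spreads are proportional to~$\ve$. She maximizes either the long-run growth rate or the utility from consumption. We assume that the Merton portfolio has a nonzero position in every asset, and we impose an explicit bound on the coupling between the stocks. The bound admits any number of independent or weakly correlated stocks, and also two stocks of equal drift and volatility with any correlation in $(-1,1)$. For small~$\ve$ we construct a shadow price and prove that the no-trade region and the optimal value are given by \emph{convergent} power series in~$\ve^{1/3}$. The growth rate is a power series in~$\ve^{2/3}$. This extends the one-stock expansions of Gerhold, Muhle-Karbe and Schachermayer to models in which no closed form is known. The proof turns the free boundary problem into an analytic equation on a fixed cube.
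\end{abstract}

\maketitle

\section{Introduction}

Consider a market with a bond $S^0=1$ and $d$ stocks following
\[
dS^k_t/S^k_t=\mu_k\,dt+(\sigma\,dW_t)_k,\qquad k=1,\dots,d.
\]
Here $W$ is a $d$-dimensional Brownian motion and $\Sigma=\sigma\sigma^\top$ is invertible. Preferences are described by $U(x)=x^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, to be read as $\log x$ if $\gamma=1$. Without frictions it is optimal~\cite{merton} to hold the constant fractions of wealth
\[
\theta=\gamma^{-1}\Sigma^{-1}\mu,\qquad \theta_0=1-\theta_1-\dots-\theta_d
\]
in the stocks and in the bond. The certainty equivalent of wealth then grows at the rate $\delta_0=\mu\cdot\theta/2$.

Now let stock $k$ be bought at the \emph{ask price} $e^{\kappa_k\ve}S^k$ and sold at the \emph{bid price} $e^{-\kappa_k\ve}S^k$. The numbers $\kappa_k>0$ are fixed and $\ve>0$ is small. A \emph{strategy} consists of adapted right-continuous holdings $(\varphi^0,\dots,\varphi^d)$ of finite variation, starting from $(1,0,\dots,0)$ at time $0-$, and of a consumption rate $c\ge0$, such that
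\[
d\varphi^0=\sum_{k=1}^d\big(e^{-\kappa_k\ve}S^k\,d\varphi^{k,\downarrow}-e^{\kappa_k\ve}S^k\,d\varphi^{k,\uparrow}\big)-c\,dt.
\]
It is \emph{admissible} if its liquidation value $V$ is nonnegative. The \emph{growth problem} of Taksar, Klass and Assaf~\cite{tka} and Dumas and Luciano~\cite{dl} has $c=0$ and reads
\begin{equation}\label{eq:growth}
\limsup_{T\to\infty}\frac1T\log U^{-1}\big(\E[U(V_T)]\big)\to\max!
\end{equation}
The \emph{consumption problem} of Davis and Norman~\cite{dn} is
\begin{equation}\label{eq:cons}
\E\Big[\int_0^\infty e^{-\beta t}U(c_t)\,dt\Big]\to\max!
\end{equation}
For the latter we always assume $\beta>\max\{0,(1-\gamma)\delta_0\}$, so that the frictionless value is finite.

\begin{definition}
A \emph{shadow price} is a continuous semimartingale $\tilde S$ with values between the bid and ask prices, such that some optimal strategy for the frictionless market $\tilde S$ is an admissible strategy under transaction costs, buys stock $k$ only when $\tilde S^k$ equals the ask price, and sells it only when $\tilde S^k$ equals the bid price.
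\end{definition}

For one stock, the dependence of both problems on small costs is well understood. Jane\v cek and Shreve~\cite{js} found the leading terms. Building on the shadow price of Kallsen and Muhle-Karbe~\cite{kmk}, Gerhold, Muhle-Karbe and Schachermayer~\cite{gms} solved~\eqref{eq:growth} for $\gamma=1$ up to the root of an explicit function. Lagrange inversion then gave convergent series in the cube root of the spread. This was extended to consumption and to power utility in~\cite{gms2,ggms,choi}. All these arguments rest on an ordinary differential equation whose free boundary consists of two points.

With several stocks the free boundary is a hypersurface with edges and corners~\cite{chendai}. For exponential utility and independent stocks the problem splits into one-dimensional ones~\cite{liu}. For logarithmic or power utility the stocks interact through total wealth even if they are independent, and one has mostly relied on viscosity and numerical methods~\cite{ams,ast}. The leading term of the loss, of order $\ve^{2/3}$, was established by Possama\"i, Soner and Touzi~\cite{pst}; compare also~\cite{bs}, and~\cite{cdjq} for an expansion in the correlation. For two stocks and fixed spreads, Jeon, Kim and Oh~\cite{jko1,jko2} recently obtained Lipschitz trading boundaries and a Lipschitz Hessian of the value function, provided that no position vanishes. In~\cite{jko1} they also construct a shadow price, and prove that the boundaries are $C^{1,\alpha}$ up to nondegenerate corners. We are not aware of a rigorous expansion to all orders, convergent or not, for~\eqref{eq:growth} or~\eqref{eq:cons} with $d\ge2$.

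\medskip

The purpose of this article is to provide such expansions. For $\pi\in\R^d$ write $\pi_0=1-\sum_k\pi_k$ and $\sC(\pi)=\diag(\pi)-\pi\pi^\top$. Throughout we assume
\begin{equation}\label{eq:nonzero}
\theta_0\theta_1\cdots\theta_d\neq0.
\end{equation}
This product is $\det\sC(\theta)$, so the matrices
\[
A=\tfrac12\sC(\theta)\Sigma\sC(\theta),\qquad M=\gamma\Sigma
\]
are positive definite. We measure the influence of stock $j$ on stock $k\neq j$ by
\[
\mathcal R_{kj}=\frac{|\Sigma_{kj}|}{\Sigma_{kk}}\sqrt{\frac{A_{jj}}{A_{kk}}}.
\]

\begin{definition}\label{def:weak}
The market is \emph{weakly coupled} if the stocks can be split into mutually uncorrelated groups, each of which satisfies one of the following conditions.
\begin{enumerate}
\item[(A)] $\sum_{j\neq k}\mathcal R_{kj}<\sqrt5-2$ for all $k$ in the group.
\item[(B)] The group is a pair $\{j,k\}$ and, with $\zeta=-\sgn(\Sigma_{jk})A_{jk}/\sqrt{A_{jj}A_{kk}}$,
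\[
\max\{\mathcal R_{jk},\mathcal R_{kj}\}<R_*(\zeta):=\min_{m>1}\frac{2m^2(m-\zeta)}{m^2-1}.
\]
\end{enumerate}
\end{definition}

Neither condition involves the $\kappa_k$. We have $R_*(0)=3\sqrt3$, and $1<R_*(\zeta)<8$ for $|\zeta|<1$. Hence~(B) covers two stocks of equal drift and volatility, whatever their correlation. Independent stocks always satisfy~(A). A large number of stocks with a fixed positive pairwise correlation is not covered.

Let $Q=[-1,1]^d$ and $p_k(y)=\frac12\kappa_k(3y_k-y_k^3)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that~\eqref{eq:nonzero} holds and that the market is weakly coupled. For each of the problems~\eqref{eq:growth} and~\eqref{eq:cons} there are $\alpha\in(0,1)$, $\eta_0>0$ and a power series $x_\eta=\sum_{n\ge0}x^{(n)}\eta^n$, convergent in $C^{1,\alpha}(Q;\R^d)$ for $|\eta|<\eta_0$, such that the following holds if $\eta=\ve^{1/3}<\eta_0$.
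\begin{enumerate}
\item[(i)] There is a continuous process $y$ in $Q$ such that $\tilde S^k=S^ke^{-\ve p_k(y)}$ is an It\^o process and a shadow price. The associated optimal strategy buys stock $k$ only when $y^k=-1$ and sells it only when $y^k=1$.
\item[(ii)] Its fractions of wealth in the stocks, evaluated at $\tilde S$, are $\theta+\eta x_\eta(y_t)$. The map $\theta+\eta x_\eta$ is a diffeomorphism from $Q$ onto its image, the no-trade region.
\item[(iii)] For~\eqref{eq:growth}, the optimal growth rate is a convergent series
\[
\delta=\delta_0-a_0\ve^{2/3}-a_1\ve^{4/3}-a_2\ve^{2}-\dots,\qquad a_0>0.
\]
\item[(iv)] For~\eqref{eq:cons}, the value is a convergent power series in $\eta$. So is the ratio of consumption to wealth (evaluated at $\tilde S$), as a function of $y$.
\end{enumerate}
\end{theorem}

The leading term solves a nonlinear equation. All further coefficients are found recursively from linear Neumann problems on $Q$, always with the same operator.

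The idea is to use the shadow price as the independent variable, because its range is a known box. Transforms of this kind are classical for free boundaries~\cite{kn}, and the rectangle of prices also serves as a parameter set in~\cite{jko1,jko2}. The transformed equation degenerates on the whole boundary of the box. We show in Section~\ref{sec:cube} that the substitution $p=p(y)$ nevertheless makes it an analytic equation in an ordinary H\"older space, edges and corners included. The equation itself is derived heuristically in Section~\ref{sec:heur}. In Section~\ref{sec:exist} we solve it for $\eta=0$ and invert its linearization. Section~\ref{sec:shadow} verifies that solutions give shadow prices. In Section~\ref{sec:exp} we obtain the expansions, and we show that the threshold in~(B) is sharp for our construction. Two longer estimates are proved in the appendix.

\section{Smooth pasting on a cube}\label{sec:cube}

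We write $D_k$ for $\partial/\partial y_k$, and reserve $\partial_k$ and $\nabla$ for derivatives in the portfolio variables. Inequalities between vectors are meant componentwise. Let
\[
s_k=D_kp_k=\tfrac32\kappa_k(1-y_k^2),\qquad s_k'=D_ks_k=-3\kappa_ky_k,\qquad \sS=\diag(s_k).
\]
For $\alpha\in(0,1)$ consider the Banach space
\[
\X=\{\psi\in C^{3,\alpha}(Q):\ \psi(0)=0,\ D_k\psi=0\text{ on }\{|y_k|=1\}\text{ for all }k\}.
\]
With $\psi\in\X$ we associate its gradient with respect to $p$ and the Jacobian of this gradient,
\[
x_k=D_k\psi/s_k,\qquad J=(D_lx_k)_{k,l}.
\]
Writing $D_k\psi$ as the integral of $D_k^2\psi$ from the nearest face, one sees that $\|x\|_{C^{1}}\le C\|\psi\|_{C^{3}}$ and $\|x\|_{C^{1,\alpha}}\le C\|\psi\|_{C^{3,\alpha}}$. The matrix $\sS J=D^2\psi-\diag(s_k'x_k)$ is symmetric. Consequently,
\begin{equation}\label{eq:column}
Je_k\ \text{is a multiple of}\ e_k\ \text{on}\ \{|y_k|=1\}.
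\end{equation}
If $J$ is invertible on $Q$, we set
\[
K=J^{-1},\qquad H=\sS K=K^\top\sS.
\]
Although $K$ is only H\"older continuous, $H$ has one more derivative.

\begin{lemma}\label{lem:analytic}
On the open set of those $\psi\in\X$ for which $J$ is invertible, $\psi\mapsto H$ is a real-analytic map into $C^{1,\alpha}(Q)$.
\end{lemma}

\begin{proof}
Inversion is analytic in a Banach algebra, so $\psi\mapsto K$ is analytic into $C^\alpha(Q)$. In the interior of $Q$, the identity $\sS K=K^\top\sS$ gives
\begin{equation}\label{eq:DH}
D_mH=(D_m\sS)K-K^\top(\sS D_mJ)K.
\end{equation}
Differentiating $s_kx_k=D_k\psi$ twice, we find
\begin{equation}\label{eq:sDJ}
(\sS D_mJ)_{kl}=D_{klm}\psi-D_ls_k\,D_mx_k-D_ms_k\,D_lx_k-x_kD_{lm}s_k.
\end{equation}
The right-hand side is a bounded linear map from $\X$ to $C^\alpha(Q)$. Hence $\psi\mapsto D_mH$ is analytic into $C^\alpha(Q)$, too.
\end{proof}

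Put $N_{kj}=K_{kj}/K_{kk}$, and let $|N|$ be the matrix with off-diagonal entries $|N_{kj}|$ and zero diagonal.

\begin{definition}
A function $\psi\in\X$ is \emph{regular} if, on all of $Q$, the matrix $J$ is invertible, $K_{kk}>0$ for all $k$, and $|N|\omega<\omega$ for a constant vector of weights $\omega>0$.
\end{definition}

Regularity is an open condition. Replacing $x_k$ by $x_k/\omega_k$ and $\kappa_k$ by $\kappa_k\omega_k$ leaves $\psi$ unchanged and reduces the weights to $\one=(1,\dots,1)$.

\begin{proposition}\label{prop:geom}
Let $\psi$ be regular. Set $\Omega=x(Q)$, $\Gamma_k^\pm=x(\{y_k=\pm1\})$ and $\Gamma_k=\Gamma_k^+\cup\Gamma_k^-$.
\begin{enumerate}
\item[(i)] The map $x$ is a diffeomorphism onto the closed set $\Omega$. The function $w=x\cdot p-\psi$ belongs to $C^{3,\alpha}(\Omega)$ and has a convex $C^2$-extension to $\R^d$. If $n$ lies in the outer normal cone of $Q$ at $y$, then
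\[
v:=\nabla w=p(y)\quad\text{and}\quad\nabla^2w=H(y)\quad\text{at the point }x(y)+n.
\]
\item[(ii)] There are functions $g_k^-<g_k^+$ of $(\xi_j)_{j\neq k}$ such that
\[
\Omega=\{\xi:\ g_k^-\le\xi_k\le g_k^+\text{ for all }k\},\qquad \Gamma_k^\pm=\Omega\cap\{\xi_k=g_k^\pm\}.
\]
If $\omega\ge0$ and $|N|\omega\le\omega'$ on $Q$, then changing each $\xi_j$ by at most $\omega_j$ changes $g_k^\pm$ by at most $\omega_k'$.
\item[(iii)] For each continuous path $f$ starting in $\Omega$ there is a unique continuous path $\Lambda$ of finite variation, with $\Lambda_0=0$, such that $f+\Lambda$ stays in $\Omega$ and $\Lambda^k$ increases only on $\Gamma_k^-$ and decreases only on $\Gamma_k^+$. The map $f\mapsto\Lambda$ is nonanticipating and Lipschitz for the supremum norm.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $|N|\one\le\varrho\one$ with $\varrho<1$.

(i) As a function of $p$, $\psi$ is $C^1$ on the box $p(Q)$ with gradient $x$. Consider an open face of the box, possibly its interior, with set of free indices $I$. By~\eqref{eq:column}, the Hessian of the restriction of $\psi$ to this face is $(H_{II})^{-1}$. This is positive definite by diagonal dominance. So $\psi$ is strictly convex in $p$, and $x$ is injective.

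Let $w$ be the convex conjugate. It is $C^1$, and $\nabla w=p(y)$ exactly at the points $x(y)+n$. For each closed face of $Q$, the map $(y,n)\mapsto x(y)+n$ is a diffeomorphism onto a closed set, again by~\eqref{eq:column}. On that set $\nabla w$ has derivative $H(y)$, because $HJ=\sS$ and $H(y)n=0$. These finitely many sets cover $\R^d$, so $w\in C^2$. Lemma~\ref{lem:analytic} gives $w\in C^{3,\alpha}(\Omega)$.

(ii) We have $\nabla v_k=H_{kk}(N_{kj})_j$. Hence $v_k$ is nondecreasing in each direction $\xi$ with $\xi_k\ge\omega_k'$ and $|\xi_j|\le\omega_j$ for $j\ne k$. Since $\Omega$ is bounded, $v_k$ takes both values $\pm\kappa_k$ on each line parallel to $e_k$. Thus $\{v_k=\kappa_k\}$ is the epigraph of a function $g_k^+$, and $\{v_k=-\kappa_k\}$ is the hypograph of a function $g_k^-$, with the stated Lipschitz property. The description of $\Omega$ follows from~(i).

(iii) We argue as in~\cite{hr}. Reflecting a real path between two separated continuous barriers is a Lipschitz operation for the supremum norm, with constant $2$ in the path and constant $1$ in the barriers (the play operator, see~\cite{kp}). Given a continuous path $X$ with $X_0=f_0$, reflect $f^k$ between $g_k^-(X)$ and $g_k^+(X)$. By~(ii) this is a $\varrho$-contraction in $X$, and its fixed point is $f+\Lambda$.
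\end{proof}

Since $He_k=0$ on $\Gamma_k$, we have $H\,d\Lambda=0$. So if $f$ is an It\^o process, then $v(f+\Lambda)$ is an It\^o process as well. This is the multivariate form of the smooth pasting in~\cite[Section~2]{gms}. It\^o's formula applies here and below because $C^2$-functions on the Lipschitz domain $\Omega$ extend to $\R^d$.

\section{Heuristic derivation of the dual equation}\label{sec:heur}

Consider first the growth problem, and let $z_k=\log|\varphi^kS^k/\varphi^0|$. By homogeneity, the logarithm of the long-run certainty equivalent of a position should have the form $\log|\varphi^0|+u(z)$. In the no-trade region, dynamic programming suggests
\[
\tfrac12\tr(\Sigma u_{zz})+\bar\mu\cdot u_z+\tfrac{1-\gamma}2\,u_z\cdot\Sigma u_z=\delta,\qquad \bar\mu_k=\mu_k-\tfrac12\Sigma_{kk}.
\]
Shadow prices are marginal rates of substitution. Therefore $\pi=u_z$ is the vector of fractions of wealth in terms of $\tilde S$. We take $\pi$ as the new variable. The inverse of a gradient map is a gradient map, so for some function $\Psi$,
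\begin{equation}\label{eq:z}
z_k=\log|\pi_k/\pi_0|+\partial_k\Psi(\pi),\qquad \tilde S^k=S^ke^{-\partial_k\Psi(\pi)}.
\end{equation}
Since $\sC^{-1}=\diag(1/\pi_k)+\one\one^\top/\pi_0$, the Jacobian of $\pi\mapsto z$ is the inverse of
\[
G=\big(\sC(\pi)^{-1}+\nabla^2\Psi\big)^{-1}.
\]
We arrive at
\begin{equation}\label{eq:dual}
\tfrac12\tr(\Sigma G)+\bar\mu\cdot\pi+\tfrac{1-\gamma}2\,\pi\cdot\Sigma\pi=F(\Phi),\qquad \Phi=\pi\cdot\nabla\Psi-\Psi,
\end{equation}
where $F$ is the constant $\delta$. Consumption changes only the function $F$. To treat both problems together, we put
\begin{equation}\label{eq:F}
F(\Phi)=\delta+\bar\chi\int_0^\Phi e^{(1-1/\gamma)r}dr,\qquad
\bar\chi=\begin{cases}0&\text{for \eqref{eq:growth}},\\ (\beta-(1-\gamma)\delta)/\gamma&\text{for \eqref{eq:cons}}.\end{cases}
\end{equation}
The number $\delta$ is part of the solution, and $F'(\Phi)$ will be the ratio of consumption to wealth.

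The gradient $\nabla\Psi$ should range over the box $\ve\,p(Q)$, and the no-trade region should have size $\eta=\ve^{1/3}$. In the notation of Section~\ref{sec:cube} we therefore set
\begin{equation}\label{eq:scale}
\pi=\theta+\eta x,\qquad\Psi=\eta^4w(x),\qquad\delta=\delta_0-\eta^2a.
\end{equation}
Then $\Phi=\eta^3\theta\cdot p+\eta^4\psi$ and $G=\sC-\eta^2\sC(I+\eta^2H\sC)^{-1}H\sC$, where $\sC=\sC(\pi)$. Let $q(x)=\frac12x\cdot Mx$. Inserting these expressions shows that, for regular $\psi$ and $\eta>0$, equation~\eqref{eq:dual} is equivalent to
\begin{equation}\label{eq:eta}
\tfrac12\tr\big(\sC\Sigma\sC(I+\eta^2H\sC)^{-1}H\big)+q(x)+\eta^{-2}\big(F(\Phi)-\delta\big)=a\quad\text{on }Q.
\end{equation}
This is an equation for $(\psi,a)\in\X\times\R$ in which no free boundary appears. For $\eta=0$ it becomes, in both problems,
\begin{equation}\label{eq:cell}
\tr(AH)+q(x)=a\quad\text{on }Q.
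\end{equation}

\section{Existence of the leading-order candidate}\label{sec:exist}

We call $\psi$ \emph{even} if $\psi(-y)=\psi(y)$. The aim of this section is the following result.

\begin{theorem}\label{thm:cell}
If~\eqref{eq:nonzero} holds and the market is weakly coupled, then~\eqref{eq:cell} has an even regular solution, for some $\alpha\in(0,1)$.
\end{theorem}

For diagonal $M$ and arbitrary $A$, such a solution is given by
\begin{equation}\label{eq:diag}
x_k=\bar x_ky_k,\qquad\bar x_k=\Big(\frac{3\kappa_kA_{kk}}{M_{kk}}\Big)^{1/3},\qquad a=\frac12\sum_kM_{kk}\bar x_k^2.
\end{equation}
We will deform it by switching on the off-diagonal entries of $M$.

\subsection{A minimum principle}
Let $(\psi,a)$ be any regular solution of~\eqref{eq:cell}. After rescaling $x$, and $A,M,\kappa$ with it, we have $|N|\one\le\varrho\one$ for some $\varrho\in(0,1)$. We regard functions on $Q$ as functions on $\Omega$, so that $\nabla y_k$ is the $k$-th row of $K$. Put
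\[
L=\tr(A\nabla^2),\qquad\ell(x)=Mx,\qquad\sB=KAK^\top.
\]
Then $Lw=a-q$. Hence $w$ is smooth in the interior of $\Omega$, and
\begin{equation}\label{eq:LH}
Lv=-\ell,\qquad LH=-M.
\end{equation}
Differentiating $\nabla v_j=s_j\nabla y_j$ at a zero of $s_j$ gives
\begin{equation}\label{eq:bdry}
\partial_jH=\nabla^2v_j=s_j'\,\nabla y_j\otimes\nabla y_j\quad\text{on }\Gamma_j.
\end{equation}
It follows that
\begin{equation}\label{eq:b}
b_k:=s_kLy_k=-\ell_k-s_k'\sB_{kk}
\end{equation}
belongs to $C^\alpha$ and vanishes on $\Gamma_k$. In particular $\pm\ell_k>0$ on $\Gamma_k^\pm$. Moreover,
\begin{equation}\label{eq:Ls}
s_kLs_k=3\kappa_ky_k\ell_k-\tfrac92\kappa_k^2(1+y_k^2)\sB_{kk},
\end{equation}
and the right-hand side vanishes on $\Gamma_k$. By~\eqref{eq:column}, $\partial_js_k=0$ on $\Gamma_j$ for $j\ne k$.

Let $O\subset\Omega$ be relatively open. We call a continuous function $h$ a \emph{supersolution in $O$ with $Lh\le f$} if the following two conditions hold.
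\begin{itemize}
\item At each point of $O$ interior to $\Omega$, $h$ is touched from above by a $C^2$-function $\tilde h$ with $L\tilde h\le f$ at that point.
\item For each $j$ and at each point of $O\cap\Gamma_j^\pm$, $h$ is touched from above by a $C^1$-function $\tilde h$ with $\pm\partial_j\tilde h\ge0$ at that point.
\end{itemize}
Sums of supersolutions are supersolutions. The functions $w$, $\pm v_k$ and, by~\eqref{eq:bdry}, $-H_{kk}$ are supersolutions. We need two more kinds.

First, choose a smooth even convex function $\phi_0$ which vanishes exactly on $[-\varrho,\varrho]$ and has $\phi_0(1)=1$. Let $\nu$ be the norm with unit ball $\{\sum_j\phi_0(\xi_j)\le1\}$. It is smooth away from $0$, dominates $|\cdot|_\infty$, and $\pm\partial_j\nu\ge0$ wherever $\pm\xi_j\ge-\varrho|\xi|_\infty$. By Proposition~\ref{prop:geom}(ii), increasing functions of
\[
\nu_z=\nu(\cdot-z),\qquad z\in\Omega,
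\]
are therefore supersolutions wherever they are $C^2$. We write $B_r(z)=\Omega\cap\{\nu_z<r\}$.

Second, on $\Gamma_j$ the vector $H\xi$ does not depend on $\xi_j$. If we \emph{reset} $\xi_j$ to the value $-\sum_{i\neq j}N_{ji}\xi_i$, then $(\partial_jH)\xi=0$ by~\eqref{eq:bdry}. Suppose that a compact set $\Xi\subset\R^d$ is stable under the resets at all points of $O\cap\Gamma_j$, for all $j$. Resetting a minimizer then shows that
\begin{equation}\label{eq:reset}
\min_{\xi\in\Xi}(H\xi)_k\quad\text{and}\quad\min_{\xi\in\Xi}\xi\cdot H\xi\quad\text{are supersolutions in }O.
\end{equation}
The corresponding bounds $f$ are read off from~\eqref{eq:LH}.

\begin{lemma}\label{lem:min}
(i) A supersolution with $Lh\le f$, where $f$ is continuous and negative, has no local minimum in $O$.

(ii) Let $0<\tau<1$, and let $h\ge0$ be a supersolution in $B_{2r}(z)$ with $Lh\le f_0$ for a constant $f_0\ge0$. Then
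\[
\inf_{B_r(z)}h\ge c\inf_{B_{\tau r}(z)}h-Cf_0r^2,
\]
where $c,C>0$ depend only on $A$, $\varrho$ and $\tau$.
\end{lemma}

\begin{proof}
(i) Suppose that $z$ is a local minimum. For $0<t_2\ll t_1\ll1$, the function $h+t_1\nu_z^4+t_2w$ has a local minimum near $z$. It is not an interior point, since $f<0$. It is not on $\Gamma_j^\pm$ either. Indeed, $\pm\partial_jw=\kappa_j>0$ there, and by~\eqref{eq:column} there is a curve in $\Omega$ which leaves that point with velocity $\mp e_j$.

(ii) For large $n$, the function $h_0=(r/\nu_z)^n-2^{-n}$ satisfies $Lh_0\ge c/r^2$ on $\{\tau r<\nu_z<2r\}$. Let $m=\inf_{B_{\tau r}(z)}h$. If $m\le Cf_0r^2$ there is nothing to prove. Otherwise (i) applies to $h-m\tau^nh_0$ on the annulus and shows that this function is nonnegative.
\end{proof}

\subsection{The linearized equation}
The coefficients $\sB_{kl}$ with $k\ne l$ prevent us from removing the edges of $Q$ by reflection. The following estimate holds all the same. Its proof is in the appendix.

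\begin{lemma}\label{lem:schauder}
Let $\sB\in C^\alpha(Q)$ be a symmetric matrix function with eigenvalues in $[1/C_0,C_0]$. There is $\alpha_0=\alpha_0(C_0)>0$ such that, if $\alpha<\alpha_0$, all $\phi\in\X$ satisfy
\[
\|\phi\|_{C^{3,\alpha}}\le C\Big(\sum_m\|\tr(\sB D^2D_m\phi)\|_{C^\alpha}+\|\phi\|_{C^0}\Big).
\]
The constant $C$ depends only on $d$, $\alpha$, $C_0$ and $\|\sB\|_{C^\alpha}$.
\end{lemma}

\begin{proposition}\label{prop:iso}
Let $(\psi,a)$ be a regular solution of~\eqref{eq:cell}, and let $\alpha<\alpha_0$, with $\alpha_0$ from Lemma~\ref{lem:schauder} for $\sB=KAK^\top$. The derivative of $(\psi,a)\mapsto a-\tr(AH)-q(x)$ at this solution is $(\phi,\dot a)\mapsto L\phi+\dot a$. It is an isomorphism from $\X\times\R$ onto $C^{1,\alpha}(Q)$.
\end{proposition}

\begin{proof}
The variation of $x$ is $\dot x_k=D_k\phi/s_k$, and that of $H$ is $-K^\top(D^2\phi-\diag(s_k'\dot x_k))K$. By~\eqref{eq:b}, the derivative is therefore
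\[
\dot a+\tr(\sB D^2\phi)+\sum_kb_k\dot x_k=\dot a+L\phi.
\]

We next compute the gradient of $L\phi$. Since $s_kD_l\dot x_k=s_lD_k\dot x_l$,
\[
s_kL\dot x_k=\tr(\sB D^2D_k\phi)-2s_k'\nabla y_k\cdot A\nabla\dot x_k+3\kappa_k\sB_{kk}\dot x_k+\sum_lb_lD_k\dot x_l.
\]
Apply $L$ to $\nabla\phi=H\dot x$ and use $H_{ik}=s_kK_{ki}$. This gives
\begin{align*}
\partial_iL\phi={}&\sum_kK_{ki}\tr(\sB D^2D_k\phi)+2\sum_k\big(\nabla H_{ik}-s_k'K_{ki}\nabla y_k\big)\cdot A\nabla\dot x_k\\
&+\sum_{k,l}K_{ki}b_lD_k\dot x_l+\sum_k\big(3\kappa_kK_{ki}\sB_{kk}-M_{ik}\big)\dot x_k.
\end{align*}
All coefficients are in $C^\alpha$. By~\eqref{eq:bdry} and~\eqref{eq:b}, those which multiply a derivative of $\dot x_k$ vanish on $\Gamma_k$. Near $\Gamma_k$ they are thus uniformly small. Away from $\Gamma_k$, the $C^{1,\alpha}$-norm of $\dot x_k$ is controlled by $\|\phi\|_{C^3}$. Using a cut-off function and $\nabla=K^\top D$, we obtain for every $\tau>0$
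\[
\|D_mL\phi-\tr(\sB D^2D_m\phi)\|_{C^\alpha}\le\tau\|\phi\|_{C^{3,\alpha}}+C_\tau\|\phi\|_{C^3}.
\]

Let $T_t(\phi,\dot a)=(1-t)L\phi+t\Delta_y\phi+\dot a$ for $0\le t\le1$. Lemma~\ref{lem:schauder} now gives
\[
\|\phi\|_{C^{3,\alpha}}\le C\big(\|T_t(\phi,\dot a)\|_{C^{1,\alpha}}+\|\phi\|_{C^3}\big).
\]
So all $T_t$ are semi-Fredholm and have the same index.

The operator $T_1$ is injective. To see that it is onto, extend $f\in C^{1,\alpha}(Q)$ by even reflections to a periodic Lipschitz function, and solve $\Delta\phi=f-\dot a$ on the torus. The derivative $D_m\phi$ vanishes on the boundary of the slab $\{|y_m|\le1\}$, and its Laplacian $D_mf$ is $C^\alpha$ in this slab. The Schauder theory for the Dirichlet problem~\cite{gt} gives $D_m\phi\in C^{2,\alpha}(Q)$. Hence the index is zero.

It remains to show that $T_0$ is injective. Let $L\phi+\dot a=0$. Since $\nabla\phi=H\dot x$, both $\phi$ and $-\phi$ are supersolutions, and Lemma~\ref{lem:min}(i) gives $\dot a=0$. If $\phi$ were not constant, then $\phi-\min\phi$ would be positive in the interior by the strong maximum principle. By Lemma~\ref{lem:min}(ii) it would then be positive on all of $\Omega$, which is absurd. So $\phi=\phi(0)=0$.
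\end{proof}

\subsection{A priori estimates}
Let $R$ be the matrix with entries $R_{kj}=|M_{kj}|/M_{kk}$ for $j\ne k$ and zero diagonal. It transforms like $|N|$ under rescaling, and $R=\mathcal R$ if the coordinates are scaled so that all $A_{kk}=1$.

In this subsection we assume $R\one\le\varrho\one$ with $\varrho<1$, and we consider regular solutions of~\eqref{eq:cell} with weights $\one$. Constants do not depend on the solution or on $\alpha$. They are also uniform when $M$ runs through the segment which joins it to its diagonal part.

\begin{lemma}\label{lem:slope}
If $\omega\ge0$ and $R\omega\le\omega$, then $|N|\omega\le R\omega$. In particular $|N|\one\le\varrho\one$.
\end{lemma}

\begin{proof}
Let $\omega$ belong to the convex set $\mathcal W=\{\omega>0:R\omega<\omega\}$, and suppose that $|N|\omega\le\omega$ on $\Omega$. Choose $t$ with $(R\omega)_k<t\le\omega_k$. The set $\Xi=\{\xi_k=t,\ |\xi_j|\le\omega_j\text{ for }j\ne k\}$ is stable under resets away from $\Gamma_k$. By~\eqref{eq:reset},
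\[
h=tH_{kk}-\sum_{j\neq k}\omega_j|H_{kj}|
\]
is a supersolution in $\Omega\setminus\Gamma_k$ with $Lh\le-M_{kk}(t-(R\omega)_k)<0$. It vanishes on $\Gamma_k$, so $h\ge0$. Letting $t$ decrease, we get $|N|\omega\le R\omega<\omega$.

Thus the set of $\omega\in\mathcal W$ with $|N|\omega\le\omega$ is open and closed in $\mathcal W$. It contains $\one$, so it equals $\mathcal W$. For general $\omega$, consider $\omega+t\one$ and let $t\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:lip}
We have $a+|x|+|H|+|K|\le C$. If $|\ell_k|\ge c_0>0$ on $\Gamma_k$ for some $k$, then $K_{kk}\ge c(c_0)>0$ on $\Omega$.
\end{lemma}

\begin{proof}
The function $w(\xi)-|\xi|^2/2$ has a maximum at some $\xi=x(y)+n$. There $|\xi|=|v|\le|\kappa|$ and $H(y)\le I$. Since $\ell(x(y))\cdot n\ge0$, convexity gives $q(x(y))\le q(\xi)$. Hence $a\le C$. Both terms on the left of~\eqref{eq:cell} are nonnegative, so $x$ and $H$ are bounded.

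By Lemma~\ref{lem:slope}, $\sB_{kk}$ is comparable to $K_{kk}^2$. Where the function $h=C_1s_k-H_{kk}$ is negative, we have $K_{kk}>C_1$. For large $C_1$, \eqref{eq:Ls} shows that $h$ is a supersolution with $Lh<0$ there. So $h\ge0$, that is, $K_{kk}\le C_1$.

For the lower bound let $h_k=H_{kk}-\sum_{j\ne k}|H_{kj}|\ge(1-\varrho)H_{kk}$. This is a supersolution off $\Gamma_k$ with $Lh_k\le-(1-\varrho)M_{kk}$. If $B_r(z)$ misses $\Gamma_k$, Lemma~\ref{lem:min}(i) applied to $h_k+c\nu_z^4/r^2$ yields $h_k(z)\ge cr^2$. Therefore
\[
\dist(\cdot,\Gamma_k)^2\le CH_{kk}\le Cs_k.
\]
As $v_k$ and $\ell_k$ are Lipschitz, there is $c_1>0$ such that $y_k\ell_k\ge c_0/2$ on $\{s_k\le c_1\}$.

On the set $\{h_k<c_2s_k\}$ we have $\sB_{kk}\le Cc_2^2$. For small $c_2$, \eqref{eq:Ls} gives $Ls_k\ge0$ on this set if $s_k\le c_1$, and $Ls_k\ge-C/c_1$ otherwise. After decreasing $c_2$ further, $L(h_k-c_2s_k)<0$ on this set. It is therefore empty, and $K_{kk}\ge c_2$.
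\end{proof}

The next estimate is of boundary Harnack type. It is proved in the appendix.

\begin{lemma}\label{lem:holder}
If $|\ell_k|\ge c_0>0$ on $\Gamma_k$ for all $k$, then $\|K\|_{C^{\alpha_1}(Q)}\le C$, where $\alpha_1>0$ and $C$ depend additionally on $c_0$.
\end{lemma}

\subsection{Nondegeneracy}
Conditions (A) and (B) supply the constant $c_0$. Both imply $R\one<\one$ after a rescaling. Under~(A) we scale to $A_{kk}=1$. Under~(B) we scale to $M_{kk}=1$, so that $R_{12}=R_{21}$ is the modulus of the correlation.

\begin{lemma}\label{lem:nondeg}
Suppose that the stocks form a single group satisfying (A) or (B). Then there is $c_0>0$ such that $|\ell_k|\ge c_0$ on $\Gamma_k$, for all $k$, all matrices on the above segment, and all even regular solutions with weights $\one$.
\end{lemma}

\begin{proof}[Proof under (A)]
By evenness it suffices to consider $z\in\Gamma_k^+$. Let $Y$ be a Brownian motion with covariance $2A$, and let $X=z+Y+\Lambda$ be its reflection in $\Omega$. Fix $t\le1$. Denote by $Y_j^\pm$ the maximum of $\pm Y^j$ over $[0,t]$. These $2d$ variables have the same mean $m_t=2\sqrt{t/\pi}$.

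Let $\xi_j=\max_{[0,t]}|X^j-z_j|$, and let $e\ge0$ be the smallest number for which
\[
\xi\le\omega:=(I-R)^{-1}(Y^++Y^-)+e\one.
\]
We have $R\omega\le\omega$. By Lemma~\ref{lem:slope} and Proposition~\ref{prop:geom}(ii), the barriers $g_j^\pm(X)$ stay within $(R\omega)_j$ of their initial values. Since $\Lambda^j$ moves only at the barriers,
\begin{equation}\label{eq:Lam}
-Y_j^+-(R\omega)_j\le\Lambda^j\le Y_j^-+(R\omega)_j\quad\text{on }[0,t].
\end{equation}
Hence $\xi\le Y^++Y^-+R\omega\le\omega-(1-\varrho)e\one$, which forces $e=0$. It follows that $\E[(R\omega)_j]\le2m_t\varrho/(1-\varrho)$, and by~\eqref{eq:Lam},
\[
|\E[\Lambda^j_t]|\le\frac{1+\varrho}{1-\varrho}\,m_t.
\]

If $X$ does not reach $\Gamma_k^-$ before time $t$, then $\Lambda^k$ is nonincreasing. As $z_k=g_k^+(z)$, we then have $\Lambda^k_t\le-Y_k^++(R\omega)_k$. The faces $\Gamma_k^\pm$ are a fixed distance apart, because $v$ is Lipschitz. So the exceptional event has probability $O(t)$, and the Cauchy-Schwarz inequality gives
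\[
\E[\Lambda^k_t]\le-\frac{1-3\varrho}{1-\varrho}\,m_t+Ct.
\]
Together,
\[
\E[\ell_k(X_t)]\le\ell_k(z)-M_{kk}\frac{1-4\varrho-\varrho^2}{1-\varrho}\,m_t+Ct,
\]
and the fraction is positive for $\varrho<\sqrt5-2$. On the other hand, $v_k$ is maximal at $z$, so It\^o's formula yields
\[
\int_0^t\E[\ell_k(X_r)]\,dr=v_k(z)-\E[v_k(X_t)]\ge0.
\]
Thus $\ell_k(z)\ge c\sqrt t-Ct$ for all $t\le1$, which proves the claim.
\end{proof}

\begin{proof}[Proof under (B)]
We rescale once more and reflect a coordinate, so that $A_{11}=A_{22}=1$, $A_{12}=\zeta$ and $M_{12}\le0$. This changes only the constants in Lemmas~\ref{lem:min} and~\ref{lem:lip}.

\emph{Step 1: the critical corner.} The function $H_{12}$ vanishes on $\partial\Omega$ and outside $\Omega$. By~\eqref{eq:LH} and the classical maximum principle, $-R_{12}H_{11}\le H_{12}\le0$, and likewise with the indices exchanged. So $g_1^\pm$ and $g_2^\pm$ are nondecreasing, with slopes at most $R_{12}$ and $R_{21}$. Since $R_{12}R_{21}<1$, the set $\Omega$ lies in the quadrant $z+[0,\infty)^2$, where $z=x(-1,-1)$. The slope bounds also show that the minimum of $|\ell_k|$ on $\Gamma_k^-$ is attained at $z$.

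By evenness, it suffices to bound $|\ell_k(z)|$ from below. Evenness also gives $v(0)=0$, so that $|z|\ge c$ and $|\ell(z)|\ge c$. Suppose that $\ell_1(z)\to0$ along a sequence of solutions; the other index is treated symmetrically. Then $|\ell_2|\ge c$ on $\Gamma_2$, and $K_{22}\ge c$ by Lemma~\ref{lem:lip}.

Move the origin to $z$, and fix $\bar R<R_*(\zeta)$ which bounds $R_{12}$ along the segment. The function $u=(\kappa_1+v_1)/M_{11}\ge0$ is a supersolution with $u(0)=0$ and
\[
Lu\le f+o(1),\qquad f(x)=\bar Rx_2-x_1.
\]
On $\Gamma_1^-$ we have $x_1\le\bar Rx_2$.

\emph{Step 2: $\Gamma_2^-$ is flat at the corner} (compare~\cite{jko1}). In coordinates where $L$ is the Laplacian, the quadrant is a sector $\{|\vartheta|\le\vartheta_0\}$ with $\vartheta_0<\pi/2$. Choose $1<n<n'<\min\{2,\pi/(2\vartheta_0)\}$. Comparison with $r^n\cos(n'\vartheta)$ gives $|H_{12}|\le C|x|^n$.

Let $x\in\Gamma_2^-$ be close to $0$. Integrating $\partial_1v_2=H_{12}$ from $x$ to $(0,x_2)$ gives $\kappa_2+v_2(0,x_2)\le C|x|^{1+n}$. Integrating $\partial_2v_2\ge cs_2$ along the vertical axis gives $\kappa_2+v_2(0,x_2)\ge cx_2^2$. Hence
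\begin{equation}\label{eq:flat}
0\le x_2\le C|x|^{(1+n)/2}\quad\text{on }\Gamma_2^-.
\end{equation}

\emph{Step 3: a barrier.} Let $P_m(x)=\frac16(x_1-mx_2)_+^2(x_1+2mx_2)$. For $x_1>mx_2$,
\begin{gather*}
\partial_1P_m=\tfrac12(x_1-mx_2)(x_1+mx_2),\qquad\partial_2P_m=-m^2x_2(x_1-mx_2),\\
LP_m=(1-m^2)x_1+2m^2(m-\zeta)x_2.
\end{gather*}
The linear function $eLP_m-f$ is positive on both edges of the sector $\{0\le mx_2\le x_1\}$ if and only if
\begin{equation}\label{eq:me}
e(m^2-1)<1\qquad\text{and}\qquad em(1+m^2-2m\zeta)>\bar R-m.
\end{equation}
For $m>1$, these inequalities have a solution $e>0$ exactly if $\bar R(m^2-1)<2m^2(m-\zeta)$. This holds by the choice of $\bar R$. For $m=1$ all large $e$ are solutions. For $m_1=2\bar R+2$ all small $e\ge0$ are solutions.

Given a large number $E$, we can thus find a smooth curve $(m(t),e(t))_{t\in\R}$ satisfying~\eqref{eq:me} and $m\ge1$, with the following properties. It equals $(1,E)$ for $t\le-2$, we have $m(t)=m_1$ for $t\ge-1$, and $e(t)$ is positive for $t<0$ and zero for $t\ge0$. On the quadrant define
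\[
h(x)=e(t)P_{m(t)}(x_1,x_2-\tau x_1),\qquad t=\tau\log(x_1/r_1).
\]
On $\{h>0\}$, the shear and the variation of $t$ change $Lh$ by $O(\tau x_1)$. For $t\le-1$ they change $\partial_1h$ by a factor $1+O(\tau)$. Both bounds are independent of $r_1$. For $t\ge-1$ and small $\tau$, the set $\{h>0\}$ misses $\Gamma_1^-$. We can therefore fix $\tau$ such that
\[
Lh\ge f+c_Ex_1\ \text{ on }\{h>0\},\qquad\partial_1h\ge0\ \text{ on }\{h>0\}\cap\Gamma_1^-,
\]
with $c_E>0$. Next fix $r_1$ so small that $\{h>0\}$ misses $\Gamma_1^+\cup\Gamma_2^+$ and that, by~\eqref{eq:flat}, $x_2\le\tau x_1$ on $\Gamma_2^-\cap\{|x|\le2r_1\}$. Then $\partial_2h\ge0$ on $\{h>0\}\cap\Gamma_2^-$.

So $u-h$ is a supersolution in $\Omega\cap\{h>0\}$ with $L(u-h)\le-c_Ex_1+o(1)$. It can have a negative minimum only where $x_1=o(1)$. Hence $u\ge h-o(1)$ on $\Omega$.

\emph{Step 4.} Fix $r$ so small that $t\le-2$ for $x_1\le2r$, and let $z'\in\Gamma_2^-$ have first coordinate $r$. Then $u\ge cEr^3-o(1)$ on $B_{cr}(z')$, while $Lu\le Cr+o(1)$ on $B_{Cr}(z')$. Lemma~\ref{lem:min}(ii) gives
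\[
0=u(0)\ge cEr^3-Cr^3-o(1),
\]
with $c$ and $C$ independent of $E$. For large $E$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cell}]
If $M$ is block diagonal, the sum of solutions for the blocks solves~\eqref{eq:cell}, since $H$ is then block diagonal as well. So we may assume that there is a single group, scaled as above.

By Lemmas~\ref{lem:slope}--\ref{lem:nondeg}, the even regular solutions with weights $\one$ satisfy, along the whole segment,
\[
K_{kk}\ge c,\qquad|N|\one\le\varrho\one,\qquad\|x\|_{C^{1,\alpha_1}}+\|K\|_{C^{\alpha_1}}\le C.
\]
In particular $\sB$ is uniformly elliptic. Fix $\alpha<\min\{\alpha_0,\alpha_1\}$, and consider the set of matrices on the segment for which such a solution exists in $\X$.

This set contains the diagonal matrix by~\eqref{eq:diag}. It is open by Proposition~\ref{prop:iso} and the implicit function theorem, where local uniqueness preserves evenness. To see that it is closed, differentiate~\eqref{eq:cell}. By~\eqref{eq:DH} and~\eqref{eq:sDJ}, $\tr(\sB D^2D_m\psi)$ is a polynomial in $y$, $x$, $J$ and $K$. Lemma~\ref{lem:schauder} thus bounds $\psi$ in $C^{3,\alpha}$. Any sequence of solutions has a subsequence converging in $C^3$ to an element of $\X$, and this limit is an even regular solution. Hence the set is the whole segment.
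\end{proof}

\section{The shadow price process and its optimal portfolio}\label{sec:shadow}

We now turn solutions of~\eqref{eq:eta} into optimal strategies. Recall that the frictionless value of~\eqref{eq:cons} is $\mathcal V(\delta_0)$, where
\[
\mathcal V(\delta)=\begin{cases}\dfrac1{1-\gamma}\Big(\dfrac{\beta-(1-\gamma)\delta}{\gamma}\Big)^{-\gamma}&\text{if }\gamma\ne1,\\[2ex]
(\log\beta-1)/\beta+\delta/\beta^2&\text{if }\gamma=1.\end{cases}
\]
Let $y^*$ be the vertex of $Q$ with $y_k^*=-\sgn\theta_k$.

\begin{theorem}\label{thm:verify}
Assume~\eqref{eq:nonzero}. Let $(\psi_\eta,a_\eta)$ be regular solutions of~\eqref{eq:eta} such that $x$, $H$ and $a_\eta$ stay bounded as $\eta\downarrow0$. Then statements (i) and (ii) of Theorem~\ref{thm:main} hold for small $\eta$. The optimal growth rate in~\eqref{eq:growth} is $\delta=\delta_0-\eta^2a_\eta$. The value of~\eqref{eq:cons} is $\mathcal V(F(\Phi(y^*)))$.
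\end{theorem}

\begin{proof}
We use the variables~\eqref{eq:scale} on $\theta+\eta\Omega$ and put $\chi=F'(\Phi)$. For small $\eta$, each of $\pi_0,\dots,\pi_d$ has the sign of the corresponding $\theta_k$, and $G$ is well defined and Lipschitz. In the consumption problem, $\chi$ is bounded away from zero.

\emph{The strategy.} By Proposition~\ref{prop:geom}(iii) and Picard iteration, the reflected equation
\begin{equation}\label{eq:sde}
d\pi=G(\pi)\big(\sigma\,dW-(1-\gamma)\Sigma\pi\,dt\big)+\chi\pi\,dt+d\Lambda
\end{equation}
has a strong solution in $\theta+\eta\Omega$ which starts at $\theta+\eta x(y^*)$. Define $y$ by $\pi=\theta+\eta x(y)$, define $z$ and $\tilde S$ by~\eqref{eq:z}, and let $\tilde S^0=1$. Then $\tilde S^k=S^ke^{-\ve p_k(y)}$ lies in the spread. It is an It\^o process because $\nabla^2\Psi\,d\Lambda=0$.

The map $\pi\mapsto z$ is a gradient with Jacobian $G^{-1}$. The second-order term in It\^o's formula for $z_k$ is therefore
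\[
\tfrac12\tr\big(G\Sigma G\,\partial_k(G^{-1})\big)=-\tfrac12\partial_k\tr(\Sigma G)=\big(\bar\mu+(1-\gamma)\Sigma\pi-\chi\nabla^2\Psi\,\pi\big)_k,
\]
where we differentiated~\eqref{eq:dual}. Hence $dz=d\log S+\sC^{-1}(\chi\pi\,dt+d\Lambda)$. With $d\Lambda^0=-\sum_{k\ge1}d\Lambda^k-\chi\,dt$, this reads
\begin{equation}\label{eq:dz}
dz_k=d\log S^k+\frac{d\Lambda^k}{\pi_k}-\frac{d\Lambda^0}{\pi_0}.
\end{equation}
For $k=0,\dots,d$, let $\varphi^k$ start at $\pi_k/\tilde S^k$ and solve $d\varphi^k=\varphi^kd\Lambda^k/\pi_k$. Put $\tilde V=\varphi^0/\pi_0>0$ and $c=\chi\tilde V$. By~\eqref{eq:dz},
\[
\varphi^k\tilde S^k=\pi_k\tilde V,\qquad\tilde S^kd\varphi^k=\tilde V\,d\Lambda^k,\qquad\sum_{k=0}^d\tilde S^kd\varphi^k=-c\,dt.
\]
So the strategy is self-financing for $\tilde S$, with wealth $\tilde V$ and $\tilde V_0=1$. It buys only at the ask price and sells only at the bid price. By the choice of $y^*$, this includes the trade at time $0$. Its liquidation value is at least $(1-C\ve)\tilde V$, so it is admissible.

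\emph{The dual optimizer.} As in~\cite{gr}, consider the martingale
\[
\mathcal E=\exp\Big((1-\gamma)\int\pi\cdot\sigma\,dW-\tfrac{(1-\gamma)^2}2\int\pi\cdot\Sigma\pi\,dt\Big),
\]
and set $Z=\mathcal Ee^{-\int\chi\,dt}/\tilde V$. For $k=0,\dots,d$, \eqref{eq:sde} shows that $d\pi_k-\chi\pi_k\,dt-d\Lambda^k$ is a martingale differential under the measure with density $\mathcal E$. Therefore $Z\tilde S^k=\mathcal Ee^{-\int\chi\,dt}\pi_k/\varphi^k$ is a local martingale.

Take any admissible strategy under transaction costs, or any strategy with nonnegative wealth in the frictionless market $\tilde S$. Let $V'$ be its wealth at the prices $\tilde S$, which dominates the liquidation value, and let $c'$ be its consumption. Then $ZV'+\int Zc'dt$ is a nonnegative local supermartingale, whence
\begin{equation}\label{eq:budget}
\E\Big[Z_TV_T'+\int_0^TZ_tc_t'\,dt\Big]\le1.
\end{equation}

Finally let $\Theta=\log\tilde V+\Phi=\log|\varphi^0|+\Phi-\log|\pi_0|$. The gradient of $\Phi-\log|\pi_0|$ is $G^{-1}\pi$, so its differential is $\pi\cdot dz+\frac12\tr(\Sigma G)\,dt$. By~\eqref{eq:dz} and~\eqref{eq:dual},
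\begin{equation}\label{eq:Theta}
d\Theta=\big(F(\Phi)-\chi-\tfrac{1-\gamma}2\pi\cdot\Sigma\pi\big)dt+\pi\cdot\sigma\,dW.
\end{equation}

\emph{The growth problem.} Here $\chi=0$, $F=\delta$, and $\Phi$ is bounded. If $\gamma=1$, then~\eqref{eq:budget}, Jensen's inequality and~\eqref{eq:Theta} give $\E[\log V_T']\le\E[\log\tilde V_T]=\delta T+O(1)$. If $\gamma\neq1$, then $\tilde V_T^{1-\gamma}$ is within a constant factor of $e^{(1-\gamma)\delta T}\mathcal E_T$. Consequently
\[
\frac1{1-\gamma}\log\E\big[(V_T')^{1-\gamma}\big]=\delta T+O(1)+\frac1{1-\gamma}\log\E\big[\mathcal E_T(V_T'/\tilde V_T)^{1-\gamma}\big].
\]
The last term is nonpositive by~\eqref{eq:budget} and Jensen's inequality, and it vanishes for our strategy. So the strategy is optimal in both markets, with growth rate $\delta$.

\emph{The consumption problem.} By~\eqref{eq:F}, we have $(1-\gamma)F(\Phi)=\beta-\gamma\chi$, and $\chi^{-\gamma}$ is a constant multiple of $e^{(1-\gamma)\Phi}$. Hence~\eqref{eq:Theta} yields the first-order condition
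\[
e^{-\beta t}U'(c_t)=U'(c_0)Z_t.
\]
Moreover $\E[\int_0^\infty Zc\,dt]=\E[\int_0^\infty\mathcal E\chi e^{-\int\chi}dt]=1$. Optimality in both markets now follows from~\eqref{eq:budget} and $U(c')\le U(c)+U'(c)(c'-c)$.

For $\gamma\ne1$ the value is $c_0^{-\gamma}/(1-\gamma)$, where $\gamma c_0=\beta-(1-\gamma)F(\Phi(y^*))$. For $\gamma=1$ we have $\log c=\log\beta+\Theta-\Phi$, and $\Theta$ has drift $\delta+\beta\Phi-\beta$. Integration by parts gives the value $(\log\beta-1)/\beta+(\delta+\beta\Phi(y^*))/\beta^2$. In both cases this is $\mathcal V(F(\Phi(y^*)))$.
\end{proof}

\section{Convergent expansions}\label{sec:exp}

\subsection{The no-trade region and the optimal value}
In view of Theorem~\ref{thm:cell}, the following result completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:criterion}
Assume~\eqref{eq:nonzero}, and suppose that~\eqref{eq:cell} has an even regular solution. Then the conclusions of Theorem~\ref{thm:main} hold. Moreover, $x_\eta$ and the optimal value are jointly analytic in $(\eta,\mu,\Sigma,\gamma,\beta,\kappa)$ near $\eta=0$ and the given parameters, where the value of~\eqref{eq:cons} is measured by the equivalent rate $F(\Phi(y^*))$.
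\end{theorem}

\begin{proof}
Decrease $\alpha$ so that Proposition~\ref{prop:iso} applies to the given solution $(\psi_0,a_0)$. The space $C^{1,\alpha}(Q)$ is a Banach algebra, and
\[
\eta^{-2}(F(\Phi)-\delta)=\eta\bar\chi\,(\theta\cdot p+\eta\psi)\int_0^1e^{(1-1/\gamma)r\Phi}dr.
\]
By Lemma~\ref{lem:analytic}, the difference of the two sides of~\eqref{eq:eta} is thus an analytic function of $(\psi,a,\eta)$ and of the parameters, with values in $C^{1,\alpha}(Q)$. Its derivative in $(\psi,a)$ at $(\psi_0,a_0,0)$ is invertible. The analytic implicit function theorem gives a locally unique solution $(\psi_\eta,a_\eta)$, which is analytic in $\eta$ and in the parameters. It is regular for small $|\eta|$, so Theorem~\ref{thm:verify} applies. The quantities $x_\eta$, $\delta$, $F(\Phi)$ and $\chi=F'(\Phi)$ are analytic functions of $(\psi_\eta,a_\eta,\eta)$ and the parameters. This proves (i), (ii), (iv) and the joint analyticity.

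Now replace $\eta$ by $-\eta$ and $\psi(y)$ by $\psi(-y)$. Then $x(y)$ becomes $-x(-y)$, while $\pi$, $H$ and $\Phi$ are merely evaluated at $-y$. So~\eqref{eq:eta} is invariant. As $\psi_0$ is even, uniqueness gives
\[
a_{-\eta}=a_\eta,\qquad x_{-\eta}(-y)=-x_\eta(y).
\]
Hence $a_\eta$ is a power series in $\eta^2$. Its constant term $a_0$ is positive by~\eqref{eq:cell}, which proves~(iii).
\end{proof}

Comparing the coefficients of $\eta^n$ in~\eqref{eq:eta} gives $L\psi^{(n)}+a^{(n)}=f_n$, where $f_n$ depends only on the coefficients of lower order. By Proposition~\ref{prop:iso}, this determines $(\psi^{(n)},a^{(n)})\in\X\times\R$. For independent stocks the recursion starts from~\eqref{eq:diag}, and $L=\sum_{k,l}A_{kl}D_{kl}/(\bar x_k\bar x_l)$ has constant coefficients.

\subsection{Comparison to earlier expansions}
At a point $x(y)+n$ outside $\Omega$, convexity of $q$ gives $Lw+q\ge a_0$. So the function $w$ belonging to $\psi_0$ is a $C^2$-solution of
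\[
\min\big\{Lw+q-a_0,\ \min_k(\kappa_k-|\partial_kw|)\big\}=0\quad\text{on }\R^d.
\]
Up to normalization, this is the first corrector equation of~\cite{pst}. For $d=1$, $\gamma=1$ and $\kappa=\frac12$, formula~\eqref{eq:diag} gives $\bar x=(\frac34\theta^2(1-\theta)^2)^{1/3}$, in agreement with~\cite[Section~6]{gms}. There it is also found by computation that the growth rate has no term linear in the spread. This persists for several stocks.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let the bid and ask prices be $(1-\lambda c_k)S^k$ and $S^k$, with constants $c_k>0$. For small $\lambda$, the optimal growth rate is a convergent power series in $\lambda^{1/3}$ of the form
\[
\delta=\delta_0-a_0\lambda^{2/3}-a_1\lambda^{4/3}+O(\lambda^{5/3}),
\]
where $a_0$ and $a_1$ are the coefficients belonging to $\kappa_k=c_k/2$.
\end{corollary}

\begin{proof}
Take the geometric mean of the bid and ask prices as the reference price. Then $\ve=\lambda$ and $\kappa_k=-\log(1-\lambda c_k)/(2\lambda)=c_k/2+O(\lambda)$, which is analytic in $\lambda$. Now apply Theorem~\ref{thm:criterion}.
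\end{proof}

\subsection{Sharpness of the two-stock threshold}
Theorem~\ref{thm:cell} fails without a coupling condition, and $R_*(\zeta)$ cannot be replaced by a larger number.

\begin{proposition}\label{prop:sharp}
Let $d=2$ and $\mathcal R_{12}>R_*(\zeta)$, and fix $\kappa_2$. If $\kappa_1$ is sufficiently small, then~\eqref{eq:cell} has no regular solution.
\end{proposition}

\begin{proof}
Suppose that there is one, and normalize as in the proof of Lemma~\ref{lem:nondeg} under~(B). The first paragraph of Step~1 there applies to every regular solution. Its slope bounds provide weights and a number $\varrho$ that do not depend on $\kappa_1$. Hence the bound on $H$ from Lemma~\ref{lem:lip} is uniform for $\kappa_1\le1$.

Let $z'\in\Omega$ and $l=|\ell_1(z')|>0$. Apply Lemma~\ref{lem:min}(i) to $\sgn(\ell_1(z'))v_1+cl\nu_{z'}^4/r^2$ on $B_r(z')$, with $r=cl$. This gives $l^3\le C\kappa_1$. With the origin at the corner $z$, we therefore have $|x_1-R_{12}x_2|\le C\kappa_1^{1/3}$ on $\Omega$. Since $v_2$ is Lipschitz, it follows that $x_2\ge c$ on $\Gamma_2^+$.

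Put $\bar R=R_{12}$. By assumption there are $m>1$ and $e>0$ for which both inequalities in~\eqref{eq:me} are strictly reversed. In particular $m<\bar R$. Away from the origin we then have $eLP_m<f\le Lu$, on both sides of the ray $x_1=mx_2$. On this ray, $P_m$ is touched from above by its polynomial extension.

Furthermore $\partial_2P_m\le0$ on $\Gamma_2^-$ and $\partial_1P_m\ge0$ on $\Gamma_1^+$. On $\Gamma_1^-$ we have $u=0$. On $\Gamma_2^+$ we have $eP_m\ge c\ge u$ for small $\kappa_1$. So Lemma~\ref{lem:min}(i) gives $u\le eP_m\le C|x|^3$ on $\Omega$. But $u$ is comparable to $(1+y_1)^2$. For a regular solution this is comparable to $|x|^2$ along $\Gamma_2^-$, a contradiction.
\end{proof}

The hypothesis of Proposition~\ref{prop:sharp} holds, for instance, if $\Sigma_{12}\neq0$ and $\theta_2\notin\{0,1\}$ are fixed and $\theta_1$ is small. The proposition concerns only the existence of regular solutions. We do not know whether the series for the optimal value still converges in such markets.

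\appendix

\section{Proofs of Lemmas~\ref{lem:schauder} and~\ref{lem:holder}}

\begin{proof}[Proof of Lemma~\ref{lem:schauder}]
We use the scaling method of Simon~\cite{simon}. Suppose that the estimate fails. By interpolation, there are admissible $\sB_n$, bounded in $C^\alpha$, and $\phi_n\in\X$ with
\[
[D^3\phi_n]_\alpha=1,\qquad\|\phi_n\|_{C^3}\to0,\qquad[\tr(\sB_nD^2D_m\phi_n)]_\alpha\to0.
\]
Choose two points, at distance $r_n$, at which the H\"older quotient of $D^3\phi_n$ is at least $\frac12$. Then $r_n\to0$. Along a subsequence, the distance of these points from each face of $Q$ is either $O(r_n)$ or much larger than $r_n$. Let $I$ be the index set of the faces of the first kind. Let $\bar y_n$ be the projection of one of the two points onto the intersection of these faces.

Subtract from $\phi_n$ its cubic Taylor polynomial at $\bar y_n$, which satisfies the Neumann conditions on the faces in $I$. Dilate by $1/r_n$ around $\bar y_n$ and divide by $r_n^{3+\alpha}$. A subsequence converges locally in $C^3$ to a function $\phi\neq0$. Up to reflections, its domain is $\{z_k\ge0,\ k\in I\}$. For a constant matrix $\sB$ it satisfies
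\[
\tr(\sB D^2D_m\phi)=0,\qquad D_k\phi=0\ \text{ on }\{z_k=0\}\ \ (k\in I),
\]
as well as $|D^i\phi(z)|\le C|z|^{3+\alpha-i}$ for $0\le i\le3$.

Let $j\ne k$ belong to $I$, and put $h=D_{jk}\phi$. This function is $\sB$-harmonic and $C^1$ up to the boundary. It vanishes on the faces $j$ and $k$, and has zero normal derivative on the other faces. Take a Brownian motion with covariance $\sB$ started at $z$, reflect each coordinate in $I$ separately at zero, and call the result $Y$. Let $T$ be the first time at which $Y^j$ or $Y^k$ vanishes. Applying It\^o's formula to $h(\cdot+t\one)$ and letting $t\downarrow0$ shows that $h(Y)$ is a local martingale up to time $T$.

Now $T$ is the exit time of a planar Brownian motion from a wedge of opening at most $\vartheta(C_0)<\pi$. By Spitzer's theorem~\cite{spitzer}, it has finite moments of all orders below $\pi/(2\vartheta)$. Put $\alpha_0=\min\{1,\pi/\vartheta-1\}$. For $\alpha<\alpha_0$, the Burkholder-Davis-Gundy inequality shows that $\sup_{t\le T}|Y_t|^{1+\alpha}$ is integrable. Hence $h(z)=\E[h(Y_T)]=0$.

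So for $k\in I$, the function $D_k\phi$ does not depend on the other variables in $I$. It is $\sB$-harmonic in a half-space, vanishes on the boundary, and is bounded by $C|z|^{2+\alpha}$. By reflection and Liouville's theorem it is a quadratic polynomial, and the bound near the origin forces it to vanish. The remaining derivatives of $\phi$ are then entire $\sB$-harmonic functions with the same bound, and they vanish too. Thus $\phi=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
By Lemmas~\ref{lem:slope} and~\ref{lem:lip}, $J$ is bounded, so $x$ is Lipschitz on $Q$. Its inverse is Lipschitz too, because $|\nabla v_k|\le Cs_k$ holds on all of $\R^d$. Hence $s_k$, $H_{kk}$ and $\dist(\cdot,\Gamma_k)$ are comparable. Below, $r$ is small and the exponent $\alpha_1\in(0,1)$ may decrease from line to line.

\emph{Step 1: growth near a face.} Given $C_0$ and $\tau$, there are $C_*,c,C>0$ with the following property. Let $B_r(z)$ meet $\Gamma_k$. Let $h\ge0$ be continuous on $B_{C_*r}(z)$, and a supersolution off $\Gamma_k$ with $Lh\le C_0$. Suppose that $h\ge mr$ on $B_{\tau r}(z')$, where $z'\in B_{C_0r}(z)$ and $s_k(z')\ge\tau r$. Then
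\begin{equation}\label{eq:hopf}
h\ge(cm-Cr)H_{kk}\quad\text{on }B_r(z).
\end{equation}

To prove this, we may assume that $m/r$ is large. Fix a small $\tau'<\tau$. Each point of $B_{2r}(z)\cap\{s_k\ge\tau'r\}$ is joined to $z'$ by the image of a segment in $Q$. This curve has length at most $Cr$, and $s_k\ge\tau'r$ along it. Applying Lemma~\ref{lem:min}(ii) along a chain of balls gives $h\ge c(\tau')mr$ at all such points. This implies~\eqref{eq:hopf} there.

Now let $\bar z\in B_r(z)$ with $s_k(\bar z)<\tau'r$. In the spirit of~\cite{caffarelli}, we use the barrier
\[
h_0=H_{kk}+r^{-1}(\kappa_k-|v_k|)-c_1r^{-3}\nu_{\bar z}^4\quad\text{on }B_r(\bar z)\cap\{0<s_k<\tau'r\}.
\]
The function $-h_0$ is a supersolution. Since $L(\kappa_k-|v_k|)\ge c_0/2$ near $\Gamma_k$, we have $Lh_0\ge c/r$ if $c_1$ is small. For small $\tau'$ we have $h_0\le0$ where $s_k=0$ or $\nu_{\bar z}=r$, and $h_0\le Cr$ throughout. Lemma~\ref{lem:min}(i) gives $h\ge cmh_0$, and at $\bar z$ this yields~\eqref{eq:hopf}.

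\emph{Step 2: decay of the cross terms.} Fix $z\in\Omega$. Let $I(r)$ be the set of those $j$ for which $\Gamma_j$ meets $B_r(z)$, and put
\[
m(r)=\max_{k\in I(r)}\ \sup_{B_r(z)}\sum_{j\in I(r)\setminus\{k\}}|N_{kj}|\le\varrho,
\]
with $m(r)=0$ if $I(r)$ is empty. Suppose that $I(r)=I(C_*r)=:I$, and write $m=m(C_*r)$. For $k\in I$, the function
\[
h_k=mH_{kk}-\sum_{j\in I\setminus\{k\}}|H_{kj}|
\]
is nonnegative on $B_{C_*r}(z)$. It is a supersolution off $\Gamma_k$ by~\eqref{eq:reset}, where $\Xi$ consists of the vectors supported in $I$ with $\xi_k=m$ and $|\xi|_\infty\le1$.

Using the coordinates $y$, we find a point $z'$ within distance $Cr$ of $z$ which lies on all $\Gamma_j$ with $j\in I\setminus\{k\}$, and for which $s_k(z')$ is comparable to $r$. Since $|H_{kj}|=|N_{jk}|H_{jj}\le Cms_j$, we have $h_k\ge cmr$ on $B_{\tau r}(z')$ for small $\tau$. Now~\eqref{eq:hopf} gives
\[
m(r)\le(1-c)m(C_*r)+Cr.
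\]
The function $m$ is nondecreasing, and $I(r)$ changes at most $d$ times. Iteration therefore yields $m(r)\le Cr^{\alpha_1}$. In particular $|N_{jk}|\le C(s_j+s_k)^{\alpha_1}$ for $j\ne k$. We also have $|N_{jk}|=|H_{kj}|/H_{jj}\le Cs_k/s_j$. Using the first bound if $s_j^2\le s_k$ and the second one otherwise, we get
\begin{equation}\label{eq:cross}
|N_{jk}|\le Cs_k^{\alpha_1}\qquad(j\ne k).
\end{equation}

\emph{Step 3: the slopes at a face.} Let $z\in\Gamma_k$ and $i\neq k$. Let $n_-$ and $n_+$ be the infimum and supremum of $N_{ki}$ over $B_{C_*r}(z)$. Define $m$ and $h_k$ as above, now with $I=I(C_*r)$. If $i\in I$, then $n_+-n_-\le2m\le Cr^{\alpha_1}$.

Otherwise consider the nonnegative functions $H_{ki}-n_-H_{kk}$ and $n_+H_{kk}-H_{ki}$. Their sum is $(n_+-n_-)H_{kk}$. By the interior Harnack inequality one of them, say the first, is at least $c(n_+-n_-)r-Cr^2$ on a ball whose radius, distance to $z$ and distance to $\partial\Omega$ are all comparable to $r$. The function
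\[
h=H_{ki}-n_-H_{kk}+2h_k\ge0
\]
is a supersolution off $\Gamma_k$ by~\eqref{eq:reset}. Indeed, the corresponding vectors $\xi$ have $|\xi|_\infty\le2$ as soon as $m\le\frac12$, and their entries in $I\setminus\{k\}$ range over $[-2,2]$. So~\eqref{eq:hopf} gives $N_{ki}\ge n_-+c(n_+-n_-)-Cr-2m$ on $B_r(z)$. In all cases,
\[
\osc_{B_r(z)}N_{ki}\le(1-c)\osc_{B_{C_*r}(z)}N_{ki}+Cr^{\alpha_1}.
\]
By iteration, $|N_{ki}-N_{ki}(z)|\le C\nu_z^{\alpha_1}$ on $\Omega$.

\emph{Step 4: the diagonal entries at a face.} Let $z\in\Gamma_k$ and $k_0=K_{kk}(z)$. The right-hand side of~\eqref{eq:Ls} vanishes at $z$. By Step~3, it can therefore be written as
\begin{equation}\label{eq:Ls2}
s_kLs_k=-e\,(K_{kk}-k_0)+O(\nu_z^{\alpha_1}),
\end{equation}
with a function $e$ satisfying $c\le e\le C$. In particular $|K_{kk}-k_0|\le C\nu_z^{\alpha_1}$ on $\Gamma_k$.

Let $g=t+C_1\nu_z^{\alpha_2}$, where $t>0$ and $\alpha_2\le\alpha_1$. Since $s_k\le C\nu_z$,
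\begin{equation}\label{eq:g}
s_k\,\big|2\nabla g\cdot A\nabla s_k+s_kLg\big|\le C\alpha_2\,g.
\end{equation}
We choose $\alpha_2$ small and then $C_1$ large.

Suppose that $K_{kk}-k_0-C_1\nu_z^{\alpha_2}$ has a positive maximum $t$. It is attained off $\Gamma_k$. At that point the supersolution $h=(k_0+g)s_k-H_{kk}$ has a minimum. But there~\eqref{eq:Ls2} and~\eqref{eq:g} bound $s_kLh$ by
\[
(k_0+g)(-eg+C\nu_z^{\alpha_1})+C\alpha_2g+C\nu_z<0.
\]
By continuity $Lh$ is negative nearby, which contradicts Lemma~\ref{lem:min}(i).

For the opposite bound we replace $H_{kk}$ by
\[
\hat H=\min\{\xi\cdot H\xi:\ \xi_k=1,\ |\xi|_\infty\le1\}.
\]
By~\eqref{eq:reset}, this is a supersolution off $\Gamma_k$ with $L\hat H\le0$. Diagonal dominance gives $H\ge(1-\varrho)\diag(H_{jj})$. Hence $\hat H\ge cs_k$ and, by~\eqref{eq:cross},
\[
0\le H_{kk}-\hat H\le C\sum_{j\ne k}\frac{H_{kj}^2}{H_{jj}}=CH_{kk}\sum_{j\neq k}N_{kj}N_{jk}\le Cs_k^{1+\alpha_1}.
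\]
Suppose that $k_0-\hat H/s_k-C_1\nu_z^{\alpha_2}$ has a positive maximum $t$. Again it is attained off $\Gamma_k$, at a minimum of the supersolution $h=\hat H-(k_0-g)s_k$. There $k_0-g=\hat H/s_k\ge c$, and $s_kLh$ is bounded by
\[
-(k_0-g)(eg-C\nu_z^{\alpha_1})+C\alpha_2g<0.
\]
This is again impossible. Together with Step~3, we have shown that
\begin{equation}\label{eq:Kface}
|K_{ki}-K_{ki}(z)|\le C\nu_z^{\alpha_1}\quad\text{on }\Omega,\qquad\text{for all $i$ and all }z\in\Gamma_k.
\end{equation}

\emph{Step 5: conclusion.} By~\eqref{eq:bdry}, the functions $\pm H_{ki}+Cw$ are supersolutions in $\Omega$ with bounded right-hand sides. As in Step~3, the interior Harnack inequality and Lemma~\ref{lem:min}(ii) give
\[
\osc_{B_r(z)}H_{ki}\le(1-c)\osc_{B_{C_*r}(z)}H_{ki}+Cr
\]
for all $z\in\Omega$. So $H$ is bounded in $C^{\alpha_1}(\Omega)$.

Let $z,z'\in\Omega$ be at distance $r$. If $s_k(z)\ge r^{\alpha_1/2}$, then $K_{ki}=H_{ki}/s_k$ gives $|K_{ki}(z)-K_{ki}(z')|\le Cr^{\alpha_1/2}$. Otherwise both points lie within $Cr^{\alpha_1/2}$ of a point of $\Gamma_k$, and~\eqref{eq:Kface} bounds the difference by $Cr^{\alpha_1^2/2}$. This completes the proof.
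\end{proof}

\end{document}
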